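# Univariate shape constraints: corner cutting takes polynomially many steps, single exchange can take exponentially many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex criterion under the constraint that a function from an extended Chebyshev space of dimension $J+1$ be nonnegative on an interval. The corner cutting algorithm of Wahl and Espinasse encloses the constraint curve in osculating simplexes and subdivides only those that carry active constraints. We prove that after $\lfloor J/2\rfloor m$ steps it is at least as good as the uniform subdivision into $2^m$ simplexes. No uniqueness, nondegeneracy or conditioning assumption is needed, and the factor $\lfloor J/2\rfloor$ is sharp for even $J$. Given a strictly feasible point, a suitable split rule then reaches accuracy $\varepsilon$ in $O(J\log(1/\varepsilon))$ steps.

We also treat the classical exchange algorithms. Adding the worst point of every interval of violation gives linear convergence, assuming only strict feasibility and bounded iterates. Adding only the most violated point can take $2^{J/2-1}$ steps, for polynomials of even degree $J$ and a strictly convex quadratic criterion whose coefficients and condition number are $2^{O(J^2)}$. For strictly feasible polynomial constraints in $V\ge2$ variables, corner cutting on dyadic cubes needs $O(\varepsilon^{-(V-1)/2})$ steps, and this order of cuts can be necessary.

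**Keywords.** shape constraints, Chebyshev system, corner cutting, exchange algorithm, semi-infinite programming

## 1 Introduction

Let $F_\alpha$ be a regression function that is linear in its coefficients $\alpha\in\mathbb R^N$. Requiring $F_\alpha$ to be monotone, convex or bounded on $[0,1]$ means that some function $G_\alpha$, affine in $\alpha$, is nonnegative. The fit is thus an instance of

$$\Phi^*=\min_\alpha\Phi(\alpha)\quad\text{s.t.}\quad G_\alpha(x)\ge0\ \text{ for all }x\in[0,1],\tag{1}$$

where $\Phi:\mathbb R^N\to\mathbb R$ is convex. The main example of $\Phi$ is the residual sum of squares.

The usual way to solve (1) is through a sequence of problems with finitely many linear constraints. Corner cutting [17] uses sufficient conditions, so every iterate has the required shape. Exchange algorithms [10, 12] use necessary conditions, namely nonnegativity on a growing grid. In both cases one step is a quadratic program when $\Phi$ is quadratic. Our question is how many steps are needed.

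In one variable, a solution touches zero at few points, and the Chebyshev property limits the number of places where an iterate can be wrong. An algorithm that works on all those places at once must therefore make progress at one that matters. This gives polynomial bounds for corner cutting and for multiple exchange. An algorithm that works only on the worst place can be kept busy with irrelevant ones for an exponential time.

Subsections 1.1 and 1.2 review earlier work and fix the notation. Section 2 contains the univariate results and Section 3 the multivariate ones. Section 4 gives examples, and Section 5 lists limitations and open questions. The proofs are in the Appendix.

### 1.1 State of the art

Wahl and Espinasse [17] introduced corner cutting for Chebyshev systems. Their convergence proof concerns the case where every simplex is subdivided. It gives no rate, and it does not cover the adaptive algorithm that they use in practice. Related adaptive inner approximations exist in semi-infinite programming [9] and copositive programming [3].

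Exchange algorithms are dual to fully corrective conditional gradient methods, for which the general guarantee is of order $1/k$ after $k$ steps [11]. Linear convergence is known under nondegeneracy conditions, such as finitely many contact points with nonzero curvature and independent constraints. Flinth, de Gournay and Weiss prove it for multiple exchange [7] and for adaptive dyadic grids [8]. Bredies, Carioni, Fanzon and Walter [2] prove it for the insertion of a single point. These results allow several variables, but they are asymptotic, and their constants depend on how nondegenerate the solution is. Our univariate upper bounds hold from the first step and need none of these conditions.

On the negative side, Kelley's method is slow on a classical nonsmooth example in high dimension, when ties between minimizers are broken badly [15, Section 3.3]. Our lower bound has a univariate polynomial constraint, and each finite problem in it has a unique solution.

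Semidefinite programming gives other algorithms for polynomial constraints [5], and the ellipsoid method applies whenever the constraint can be checked. We do not claim better running times than these. Our subject is the behaviour of the refinement algorithms themselves.

Two ideas are borrowed. The first is Clarkson's observation that a nonoptimal iterate must conflict with a fixed small certificate of the optimum [4]. The second is the count of sign changes used to bound subdivision trees in real root isolation [6, 13].

### 1.2 Notations, definitions and basic notions

The map $\alpha\mapsto G_\alpha$ is affine, with values in a finite-dimensional space $U$. We assume throughout that the minimization problems considered are feasible and attain their minimum. We write $\alpha^*$ for a solution of (1), and $\|\cdot\|$ for the uniform norm.

**Assumption A.** $U$ is spanned by $C^\infty$ functions $f_0=1,f_1,\dots,f_J$ on $[0,1]$, with $J\ge2$, and the Wronskian of $f_0,\dots,f_j$ is positive for every $j$.

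**Assumption B.** There are $\alpha^\circ$ and $\sigma>0$ with $G_{\alpha^\circ}\ge\sigma$. We then put $D=(\Phi(\alpha^\circ)-\Phi^*)/\sigma$.

**Control coefficients.** Under Assumption A, the arc of the curve $(f_1,\dots,f_J)$ over $I=[a,b]$ has an osculating simplex, with vertices $T_0,\dots,T_J$. Each $G\in U$ is the restriction to the curve of an affine function. The values of that function at the vertices are the *control coefficients* $\beta^I_0(G),\dots,\beta^I_J(G)$.

The control coefficients are linear coordinates on $U$. They satisfy $\beta^I_0(G)=G(a)$, $\beta^I_J(G)=G(b)$ and $\beta^I_j(1)=1$. For polynomials they are the Bernstein coefficients.

We use the de Casteljau algorithm for Chebyshev spaces [14, 16], which states the following. For $a<c<b$ there are numbers $\lambda_{i,j}\in(0,1)$, independent of $G$, such that the array

$$\beta_{0,j}=\beta^I_j(G),\qquad\beta_{i,j}=(1-\lambda_{i,j})\beta_{i-1,j}+\lambda_{i,j}\beta_{i-1,j+1}\quad(0\le j\le J-i)\tag{2}$$

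yields the coefficients $\beta_{0,0},\beta_{1,0},\dots,\beta_{J,0}$ on $[a,c]$ and $\beta_{J,0},\beta_{J-1,1},\dots,\beta_{0,J}$ on $[c,b]$. In particular, nonnegative coefficients on $I$ remain nonnegative on subintervals, and they imply $G\ge0$ on $I$.

**Cells and partitions.** A *split rule* assigns an interior point to each interval. The midpoint and the minimum volume point of [17] are examples. Applied repeatedly to $[0,1]$, the rule produces a binary tree of *cells*. A *partition* is obtained from $[0,1]$ by finitely many cuts in this tree. The partition into all $2^m$ cells of depth $m$ is denoted $\mathcal U_m$. For a partition $\mathcal P$ we set

$$\mathrm{Cost}(\mathcal P)=\min_\alpha\Phi(\alpha)\quad\text{s.t.}\quad\beta^I_j(G_\alpha)\ge0\quad(I\in\mathcal P,\ 0\le j\le J).\tag{3}$$

This value is at least $\Phi^*$, and it does not increase when $\mathcal P$ is refined.

**Supporting sets.** A set of constraints of (3) *supports* a solution if that solution stays optimal when all the other constraints are deleted. The set of active constraints is supporting. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, there is always a supporting set with at most $N$ elements.

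## 2 Univariate case

### 2.1 The corner cutting algorithm

**Algorithm 1.** Start from $\mathcal P_0=\{[0,1]\}$. For $K=0,1,\dots$:

1. Solve (3) for $\mathcal P_K$. Call the solution $\alpha_K$ and its value $\mathrm{Cost}_K$.
2. Choose a supporting set of constraints.
3. Cut every cell that carries one of these constraints, which gives $\mathcal P_{K+1}$.

Choosing all the active constraints in step 2 gives the rule of [17]. If at most $N$ constraints are chosen each time, the $K$-th problem has at most $(J+1)(1+NK)$ inequalities.

The first result compares the algorithm with a user who knows the solution in advance.

**Theorem 1.** *Under Assumption A, $\mathrm{Cost}_K\le\mathrm{Cost}(\mathcal P)$ for every partition $\mathcal P$ obtained with at most $K$ cuts.*

The partition $\mathcal U_m$ has $2^m-1$ cuts. The Chebyshev property shows that all but $\lfloor J/2\rfloor m$ of them are useless.

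**Theorem 2.** *Under Assumption A, for every convex criterion, every split rule and every $m$,*

$$\mathrm{Cost}_K\le\mathrm{Cost}(\mathcal U_m)\qquad\text{as soon as }K\ge\lfloor J/2\rfloor\,m .$$

*For polynomials of even degree $J$ and midpoint splits, there is a problem for which reaching $\mathrm{Cost}(\mathcal U_m)$ requires $(J/2)m-O_J(1)$ cuts. On this problem, Algorithm 1 with smallest supporting sets needs that many steps.*

The upper bound involves neither the data nor the basis functions. It therefore gives a stopping rule that can be fixed in advance.

### 2.2 Choice of the split point

To obtain a rate, we need a split rule that suits every Chebyshev system. Let $g\in U$ be the function whose control coefficients on $[0,1]$ are $0,1/J,\dots,1$. It is strictly increasing. The *balanced rule* cuts $[a,b]$ at the point where $g$ equals $(g(a)+g(b))/2$. For polynomials $g(x)=x$, and this is the midpoint rule. Put

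$$\rho(G)=J\max_j\big|\beta^{[0,1]}_{j+1}(G)-\beta^{[0,1]}_j(G)\big|,\qquad\rho=\max\{\rho(G_{\alpha^*}),\rho(G_{\alpha^\circ})\}.$$

**Theorem 3.** *Under Assumptions A and B, with the balanced rule,*

$$\mathrm{Cost}_K-\Phi^*\le D\rho\,2^{-m}\qquad\text{whenever }K\ge\lfloor J/2\rfloor m\text{ and }2^m\ge\rho/\sigma .$$

### 2.3 Exchange algorithms

An exchange algorithm starts from a finite set $X_0$ containing $0$ and $1$. At step $k$ it computes a minimizer $\alpha_k$ of $\Phi$ subject to $G_\alpha\ge0$ on $X_k$. It then enlarges $X_k$ in one of two ways.

- **Multiple exchange.** In each maximal interval on which $G_{\alpha_k}<0$, add a point where $G_{\alpha_k}$ is smallest.
- **Single exchange.** Add one point where $G_{\alpha_k}$ is smallest on $[0,1]$.

The values $\Phi(\alpha_k)$ are nondecreasing and at most $\Phi^*$. Under Assumption A, multiple exchange adds at most $J/2$ points per step.

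We need a Markov inequality on subintervals.

**Proposition 1.** *Suppose that $U$ consists of $C^\infty$ functions and that no nonzero element of $U$ has a zero of infinite order. Then there is $\kappa\ge2$ such that*

$$\max_I|G'|\le\frac{\kappa}{|I|}\max_I|G|\qquad\text{for all }G\in U\text{ and all intervals }I\subset[0,1].\tag{4}$$

The hypothesis holds under Assumption A, and for every finite-dimensional space of real analytic functions on $[0,1]$. For polynomials of degree at most $J$, Markov's inequality gives $\kappa=2J^2$.

**Theorem 4.** *Let $U$ be as in Proposition 1. Suppose that Assumption B holds and that $\|G_{\alpha_k}\|\le R$ for all $k$. For $0<\varepsilon\le DR$, multiple exchange satisfies*

$$\Phi^*-\Phi(\alpha_k)\le\varepsilon\qquad\text{as soon as }k\ge N\Big(1+2\kappa\ln\frac{\kappa DR}{\varepsilon}\Big).$$

*If the midpoint of each interval of violation is added instead, $2\kappa\ln$ may be replaced by $2\log_2$.*

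The midpoint variant resembles the rule of Boyd and Balakrishnan for computing $L_\infty$ norms [1].

To compare the three algorithms, let $G_\alpha(x)=\sum_{j=0}^J\alpha_jx^j$. We say that a quadratic criterion has *size at most* $\Lambda$ if its coefficients are at most $2^\Lambda$ in absolute value and the eigenvalues of its Hessian are at least $2^{-\Lambda}$.

**Corollary 1.** *For a quadratic criterion of size at most $\Lambda$ and $\varepsilon\le1$, the optimal value is reached within $\varepsilon$ after $O(J(\Lambda+\log(J/\varepsilon)))$ steps of Algorithm 1 with midpoint splits. Multiple exchange reaches it within $\varepsilon$ after $O(J^3(\Lambda+\log(J/\varepsilon)))$ steps. The implied constants are absolute.*

No such bound holds for single exchange.

**Theorem 5.** *Let $J\ge4$ be even and let $L\ge4$ be an integer. There are a quadratic criterion of size $O(J^2L)$ and an initial set of $J+2$ points for which every run of single exchange satisfies*

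$$\Phi^*-\Phi(\alpha_k)\ge\frac1{25}\qquad\text{for all }k\le(L-2)^{J/2-1}.$$

With $L=4$, single exchange needs more than $2^{J/2-1}$ steps on a problem that corner cutting solves to the same accuracy in $O(J^3)$ steps. For fixed $J$, the worst-case number of steps grows at least like $\Lambda^{J/2-1}$.

The construction has $J/2$ narrow wells in which the iterates dip below zero. Single exchange bisects the deepest dip. Each bisection in one well sends the next well to a place where its grid is still coarse, and the dip there is much deeper. The work in the wells is therefore nested.

## 3 Multivariate case

Let $V\ge2$ and $U=U_1\otimes\dots\otimes U_V$, where each $U_v$ satisfies Assumption A and has dimension $J_v+1$. Put $J+1=\prod_v(J_v+1)$. Cells are now boxes, and control coefficients are tensor products of the univariate ones. A cut divides a box into $2^V$ boxes.

Algorithm 1 is unchanged. Unlike the product grid of [17], it cuts only the boxes that carry supporting constraints. Theorem 1 still holds, with the same proof.

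**Theorem 6.**

1. *$\mathrm{Cost}_K\le\mathrm{Cost}(\mathcal U_m)$ as soon as $K\ge J\,2^{m(V-1)}$.*
2. *For polynomials with midpoint splits, under Assumption B, $\mathrm{Cost}_K-\Phi^*\le\varepsilon$ after $O(\varepsilon^{-(V-1)/2})$ steps. If moreover $G_{\alpha^*}(x)\ge c\,\mathrm{dist}(x,Z)^2$ for a finite set $Z$ and some $c>0$, then $O(\log(1/\varepsilon))$ steps suffice. The constants depend on the problem.*
3. *There is a polynomial problem satisfying Assumption B for which every partition into dyadic cubes with cost at most $\Phi^*+\varepsilon$ needs $\Omega(\varepsilon^{-(V-1)/2})$ cuts.*

In the worst case, adaptivity thus removes exactly one dimension from the exponent $V/2$ of uniform subdivision. For $V=1$ only a logarithm is left.

## 4 Examples

**Monotone sums of exponentials.** Let $F_\alpha=\alpha_0+\sum_{j=1}^{J+1}\alpha_je^{d_jx}$, with $0<d_1<\dots<d_{J+1}$. Then $G_\alpha=e^{-d_1x}F_\alpha'$ lies in a space satisfying Assumption A. For $J=10$, one hundred steps of Algorithm 1 do at least as well as the uniform subdivision into $2^{20}$ simplexes, whatever the exponents and the data.

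When $\Phi$ is the residual sum of squares, optimality of $\alpha^*$ gives

$$\sum_i\big(F_{\alpha_K}(X_i)-F_{\alpha^*}(X_i)\big)^2\le\mathrm{Cost}_K-\Phi^*.$$

So the fitted values also converge geometrically under the balanced rule.

**Several constraints.** Give each constraint its own partition or grid. The proofs apply unchanged. In Theorem 2 the factor $\lfloor J/2\rfloor$ is replaced by its sum over the constraints. In Theorem 4 the constants $\kappa$, $R$ and $\sigma$ are taken to be common to all constraints.

**Sparse deconvolution.** The dual of least squares with a total variation penalty on $[0,1]$ has a strictly convex quadratic criterion and the constraints $1\pm\sum_i\alpha_ia_i(x)\ge0$. Suppose that the $a_i$ are analytic, for instance Gaussian or Fourier measurements. Theorem 4 then gives linear convergence of multiple exchange for all data, with no separation or nondegeneracy condition.

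## 5 Perspectives and conclusions

In one variable, refining every place where a constraint binds or fails gives a polynomial number of steps. Refining only the worst place does not.

The results have three limitations. They count exact solutions of finite problems and do not address rounding errors. The criterion in Theorem 5 is a general positive definite quadratic, as in least squares with correlated errors, and we have not obtained the same lower bound for ordinary least squares. We also have no matching upper bound for single exchange: we do not know whether its number of steps is polynomial in $\Lambda+\log(1/\varepsilon)$ for each fixed $J$.

## Appendix: proofs

### Preliminaries

Call a cell *bad* for $G$ if $G$ has a negative control coefficient on it.

**Lemma 1.** *If at most $K$ cells of the whole tree are bad for $G_{\bar\alpha}$, then $\mathrm{Cost}_K\le\Phi(\bar\alpha)$.*

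*Proof.* Suppose that $\mathrm{Cost}_K>\Phi(\bar\alpha)$. Then $\mathrm{Cost}_k>\Phi(\bar\alpha)$ for $k=0,\dots,K$. At each of these steps, $\alpha_k$ minimizes $\Phi$ under the supporting constraints alone, so $\bar\alpha$ violates one of them. The cell carrying that constraint is bad for $G_{\bar\alpha}$, and it is cut at that step. No cell is cut twice, so there are at least $K+1$ bad cells. ∎

**Lemma 2.** *Let $V=1$, let $G\in U$, and let $\mathcal P$ be a partition. The numbers of strict sign changes of $(\beta^I_0(G),\dots,\beta^I_J(G))$, summed over $I\in\mathcal P$, total at most $J$.*

*Proof.* List the coefficients of all the cells from left to right, writing each shared endpoint value once. By (2), a cut changes this list through two kinds of operation: inserting a convex combination of two neighbours between them, and deleting an entry. Neither operation increases the number of sign changes. The initial list has $J+1$ entries. ∎

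**Lemma 3.** *Let $G$ be a polynomial in $V\ge1$ variables, and let $I\subset[0,1]^V$ be a cube of side $w$. Every Bernstein coefficient of $G$ on $I$ is within $w^2\rho_2(G)$ of a value of $G$ on $I$, where*

$$\rho_2(G)=\sum_{|\nu|\ge2}\|\partial^\nu G\|/\nu!.$$

*Proof.* Let $a$ be the lower corner of $I$. For the coefficient of index $j$, expand $G$ at the point $\xi$ with $\xi_v=a_v+j_vw/J_v$. The $j_v$-th Bernstein coefficient of $(x_v-\xi_v)^k$ is an average of products of $k$ numbers from $\{a_v-\xi_v,\ a_v+w-\xi_v\}$. It is therefore at most $w^k$ in absolute value, and it vanishes for $k=1$. ∎

### Proof of Theorem 1

Let $\bar\alpha$ solve (3) for $\mathcal P$. No cell contained in a cell of $\mathcal P$ is bad for $G_{\bar\alpha}$. The remaining cells of the tree are those that were cut to obtain $\mathcal P$, and there are at most $K$ of them. Apply Lemma 1. ∎

### Proof of Theorem 2

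**Upper bound.** Let $\bar\alpha$ solve (3) for $\mathcal U_m$, and put $G=G_{\bar\alpha}$. Then $G\ge0$, and all bad cells have depth less than $m$.

Fix such a depth. Choose $\theta>0$ so small that the cells of this depth that are bad for $G$ are still bad for $G+\theta$. On each of them, the first and last coefficients of $G+\theta$ are positive, so there are at least two sign changes. By Lemma 2 there are at most $\lfloor J/2\rfloor$ such cells. Summing over the $m$ depths and applying Lemma 1 gives the bound.

**Sharpness.** Take $N=1$, $\Phi(\alpha)=\alpha$ and $G_\alpha=H+\alpha$, where

$$H(x)=\prod_{j=1}^{J/2}(x-t_j)^2,\qquad t_j=(j+\tfrac13)2^{-l_0},\qquad 2^{l_0}>J.$$

By Lemma 3, $\mathrm{Cost}(\mathcal U_m)=O_J(4^{-m})$.

Let $[a,a+w]$ be the cell of depth $l\ge l_0$ that contains $t_j$. The relative position of $t_j$ in this cell is $1/3$ or $2/3$. The $i$-th Bernstein coefficient of $(x-t_j)^2$ on it is

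$$\Big(a+\frac{iw}{J}-t_j\Big)^2-\frac{i(J-i)}{J^2(J-1)}\,w^2 .$$

For the best $i\in\{1,\dots,J-1\}$, this is at most $-3w^2/(4J^2)$. Near $t_j$ we have $H=c_j(x-t_j)^2+O_J(|x-t_j|^3)$ with $c_j>0$. So for large $l$, the polynomial $H$ has a coefficient at most $-c\,4^{-l}$ on this cell, where $c=c(J)>0$. By (2), the least coefficient on each ancestor is no larger.

A partition of cost $O_J(4^{-m})$ must therefore reach depth $m-O_J(1)$ at each of the $J/2$ points $t_j$. From depth $l_0$ on, these points lie in different cells, so the partition has at least $(J/2)m-O_J(1)$ cuts. Since $N=1$, a smallest supporting set has one element, and each step makes one cut. ∎

### Proof of Theorem 3

By (2), a nondecreasing sequence of control coefficients stays nondecreasing on every subinterval. Hence $g$ is nondecreasing. It is strictly increasing because $g$ minus a constant has at most $J$ zeros. Under the balanced rule, $g(b)-g(a)=2^{-m}$ on each cell $I=[a,b]$ of depth $m$.

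For $G\in U$, the function $G+\rho(G)g$ has nondecreasing coefficients on $[0,1]$, and hence on $I$. Therefore

$$\beta^I_j(G)\ge G(a)-\rho(G)\big(\beta^I_j(g)-g(a)\big)\ge G(a)-\rho(G)2^{-m}.$$

Put $\theta=\rho2^{-m}/\sigma\le1$ and $\alpha_\theta=(1-\theta)\alpha^*+\theta\alpha^\circ$. Then $G_{\alpha_\theta}\ge\theta\sigma$ and $\rho(G_{\alpha_\theta})\le\rho$, so $\alpha_\theta$ is feasible for $\mathcal U_m$. By convexity,

$$\Phi(\alpha_\theta)\le\Phi^*+\theta\sigma D=\Phi^*+D\rho2^{-m}.$$

Theorem 2 completes the proof. ∎

### Proof of Proposition 1

Since $U$ is finite-dimensional and $[0,1]$ is compact, there are $r$ and $c>0$ such that $\sum_{j\le r}|G^{(j)}(x)|\ge c\|G\|$ for all $x$ and all $G\in U$.

Let $|I|=w$, and let $T$ be the Taylor polynomial of degree $r$ of $G$ at an endpoint of $I$. With constants depending only on $U$,

$$\max_I|T|\ge c'w^r\|G\|,\qquad\max_I|G-T|\le Cw^{r+1}\|G\|,\qquad\max_I|G'-T'|\le Cw^r\|G\|.$$

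For $w$ at most some $w_0$, it follows that $\max_I|G|\ge\frac12\max_I|T|$. Markov's inequality for $T$ then gives (4).

A longer interval contains one of length $w_0$, so $\max_I|G|\ge\frac12c'w_0^r\|G\|$. In this case (4) follows from $\|G'\|\le C\|G\|$. ∎

### Proof of Theorem 4

Under Assumption B, the optimality conditions of convex semi-infinite programming [10] give a positive measure $\mu$ with at most $N$ atoms such that

$$\Phi(\alpha)-\int G_\alpha\,d\mu\ge\Phi^*\qquad\text{for all }\alpha.$$

Taking $\alpha=\alpha^\circ$ shows that the mass of $\mu$ is at most $D$.

Suppose that $\Phi^*-\Phi(\alpha_k)>\varepsilon$, and write $G=G_{\alpha_k}$. Then $\int G\,d\mu<-\varepsilon$, so $G(t)<-\varepsilon/D$ at some atom $t$. We *charge* step $k$ to this atom.

Let $\ell_-$ and $\ell_+$ be the distances from $t$ to the nearest points of $X_k$ on its left and on its right. We have $G\ge0$ on $X_k$, and $\|G'\|\le\kappa R$ by (4). Hence

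$$\ell_-\ell_+\ge\Big(\frac{\varepsilon}{\kappa DR}\Big)^2.\tag{5}$$

Let $(a,b)$ be the maximal interval containing $t$ on which $G<0$, and let $x$ be the point added in it. Then $G(a)=G(b)=0$ and $\max_{[a,b]}|G|=|G(x)|$. By (4), both $x-a$ and $b-x$ are at least $(b-a)/\kappa$. If $x\le t$, then

$$t-x\le(t-a)-\frac{b-a}{\kappa}\le\Big(1-\frac1\kappa\Big)(t-a)\le\Big(1-\frac1\kappa\Big)\ell_- .$$

The case $x\ge t$ is symmetric.

So each step charged to $t$ multiplies $\ell_-\ell_+$ by at most $1-1/\kappa$, and no step increases this product. Initially it is at most $1$. By (5), each atom is charged at most $1+2\kappa\ln(\kappa DR/\varepsilon)$ times. There are at most $N$ atoms and the gap is nonincreasing, which proves the bound. For midpoints, the factor $1-1/\kappa$ becomes $1/2$. ∎

### Proof of Corollary 1

Take $G_{\alpha^\circ}=1$ and $\sigma=1$. Every $\alpha$ with $\Phi(\alpha)\le\Phi(0)$ has norm at most $2^{O(\Lambda+\log J)}$. This applies to $\alpha^*$ and to all exchange iterates. The Bernstein coefficients of the monomials lie in $[0,1]$. Hence $D$, $R$ and $\rho$ are all at most $2^{O(\Lambda+\log J)}$. Apply Theorems 3 and 4, with $N=J+1$ and $\kappa=2J^2$. ∎

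### Proof of Theorem 5

Put $d=J/2$ and $\gamma=\gamma_02^{-dL}$, where $\gamma_0\le1/8$ is a sufficiently small absolute constant. In this proof the constants in $O(\cdot)$ are absolute. Except in the final estimate of the size, they do not depend on $\gamma_0$.

We first study a bisection process, and then build a criterion for which single exchange follows that process.

**Step 1: the bisection process.** There are $d$ *wells*. Each carries a partition of $[0,1]$ into dyadic intervals, initially the trivial one. The *targets* $\tau_i$ and the *current cells* $C_i$ are defined successively:

- $\tau_1=1/3$, and $\tau_i=\mathrm{mid}(C_{i-1})+\gamma$ for $i\ge2$;
- $C_i$ is the interval of the $i$-th partition that contains $\tau_i$.

The *priority* of well $i$ is $\pi_i=iL-\mathrm{depth}(C_i)$. A step bisects the current cell of any well of maximal priority. We stop after the second bisection in well 1.

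Until then $\pi_1\ge L-1$, so every bisected cell has depth at most $(d-1)L+1$. All depths therefore stay at most $dL$, and the process terminates. It also follows that each target lies at distance at least $\gamma$ from both ends of its cell.

A *phase of level $i$* begins with a bisection in well $i$. It ends just before the next bisection in a well of index at most $i$.

*Claim. For $i<d$, a completed phase of level $i$ contains at least $L-2$ bisections in well $i+1$.*

Suppose that the phase begins with the bisection of a cell $C$ of depth $l$ and priority $\pi=iL-l$. The new current cell $C'$ of well $i$ is a half of $C$. The new target of well $i+1$ lies in the right half $C''$ of $C'$.

Every earlier target of well $i+1$ had the form $\mathrm{mid}(E)+\gamma$, where $E$ was an earlier current cell of well $i$. Such an $E$ is not a strict descendant of $C$, so its midpoint is not interior to $C'$. Hence no earlier target lay in $C''$, and $C''$ has not been bisected in well $i+1$. The current cell of that well thus has depth at most $l+2$, which gives $\pi_{i+1}\ge\pi+L-2$.

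During the phase, the priorities of wells $1,\dots,i$ are constant and at most $\pi$. The phase can therefore end only when $\pi_{i+1}\le\pi$. Meanwhile $\tau_{i+1}$ is fixed, so $\pi_{i+1}$ changes only at bisections in well $i+1$, each of which lowers it by one. This proves the claim.

Each of these bisections begins a phase of level $i+1$, which is completed within the phase of level $i$. By induction, at least $(L-2)^{d-1}$ steps occur between the first and the second bisection in well 1.

**Step 2: the criterion.** Put

$$\eta=\gamma^{6d},\qquad\omega_i=\gamma^{6(i-1)},\qquad z_i=\frac{i}{d+1},\qquad B_i=\prod_{j\ne i}(z_i-z_j)^2,$$

$$\delta=\gamma^{6d+2}\,2^{-dL}(d+1)^{-d},\qquad\delta_i=\delta\,2^{iL}B_i^{-1/2},\qquad A_i=B_i\delta_i^2=\delta^24^{iL}.$$

Then $d^2\delta_i\le\eta$. Well $i$ is the interval $[z_i,z_i+\delta_i]$, with local coordinate $s=(x-z_i)/\delta_i$. The set $X_0$ consists of $0$, $1$ and the endpoints of the wells.

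For a polynomial $p$ of degree at most $2d$, let $h$ be its coefficient of $x^{2d}$. Define $c_i$ and $u_i$ by

$$p(z_i+\delta_is)=A_i\,(c_i-2u_is+\cdots).$$

By Hermite interpolation, $(h,c,u)$ are linear coordinates on these polynomials. Put $t_1=1/3$ and $t_i=u_{i-1}+\gamma$ for $i\ge2$, and set

$$\Phi(p)=\gamma^{-2}(h-1)^2+\sum_{i=1}^d\omega_i\big[c_i-2t_iu_i+\gamma^2(u_i^2+c_i^2)\big].$$

The cross terms satisfy

$$2\omega_i|u_iu_{i-1}|\le\gamma^3(\omega_iu_i^2+\omega_{i-1}u_{i-1}^2).$$

So the quadratic part of $\Phi$ is at least $\frac12\gamma^2\omega_d\,|(h,c,u)|^2$. In particular, every finite problem has a unique solution.

**Step 3: the iterates.** We show by induction that single exchange follows a run of the bisection process. The hypothesis is that the grid points in well $i$ correspond to the endpoints of the $i$-th dyadic partition. More precisely, the endpoints of a cell of depth $l$ are reproduced, in local coordinates, with error $O(l\eta)$. This error is at most $\gamma^2$, so the order of the points is preserved.

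Let $a_i<b_i$ be the local coordinates of the two consecutive grid points corresponding to $C_i$. Put $x_i^-=z_i+\delta_ia_i$ and $x_i^+=z_i+\delta_ib_i$, and define

$$\bar p(x)=\prod_{i=1}^d(x-x_i^-)(x-x_i^+).$$

This polynomial is nonnegative on the grid. In well $i$,

$$\bar p=A_i\,(s-a_i)(s-b_i)\,r_i(s),\qquad|r_i-1|+|r_i'|=O(\eta).\tag{6}$$

Indeed, $r_i$ is a product of $2d-2$ affine factors. Each factor is $1+O(d\max_j\delta_j)$ and has derivative $O(d\max_j\delta_j)$. It follows that

$$c_i(\bar p)=a_ib_i+O(\eta),\qquad u_i(\bar p)=\tfrac12(a_i+b_i)+O(\eta).$$

Let $p=\lambda\bar p$ minimize $\Phi$ on the line $\mathbb R\bar p$. We have $\Phi(\lambda\bar p)=\gamma^{-2}(\lambda-1)^2+O(1)\lambda+O(1)\lambda^2$, so $\lambda=1+O(\gamma^2)$. Thus $t_i(p)=\tau_i+O(\gamma^2)$, and at $p$

$$\frac{\partial\Phi}{\partial c_i}=\omega_i\big(1+O(\gamma^2)\big),\qquad\frac{\partial\Phi}{\partial u_i}=\omega_i\big(-2\tau_i+O(\gamma^2)\big).\tag{7}$$

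The differential $\Phi'(p)$ vanishes on $\bar p$. It is therefore a linear combination of the evaluations at the $2d$ zeros of $\bar p$. We check that all the coefficients of this combination are positive.

The polynomial $q=\delta_i\bar p(x)/(x_i^--x)$ is positive at $x_i^-$ and vanishes at the other zeros. It has $h(q)=0$. In well $i$ it equals $A_i(b_i-s)r_i(s)$, so

$$c_i(q)=b_i+O(\eta),\qquad u_i(q)=\tfrac12+O(\eta).$$

In any other well, the factor $\delta_i/(x_i^--x)$ and its derivative in the local coordinate are $O(\eta)$. So $c_j(q)$ and $u_j(q)$ are $O(\eta)$ for $j\ne i$. By (7), and since $\eta\le\gamma^2\omega_d$,

$$\Phi'(p)\,q=\omega_i\big(b_i-\tau_i+O(\gamma^2)\big)>0,$$

because $b_i-\tau_i\ge\gamma-\gamma^2$. In the same way, $q=\delta_i\bar p(x)/(x-x_i^+)$ gives $\omega_i(\tau_i-a_i+O(\gamma^2))>0$. The Karush–Kuhn–Tucker conditions hold, so $p$ is the iterate.

The polynomial $p$ is negative only on the intervals $(x_i^-,x_i^+)$. By (6), its minimum on the $i$-th interval is

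$$-\tfrac14\,\delta^2\,4^{\pi_i}\,(1+O(\gamma)).$$

Every global minimizer therefore lies in a well of maximal priority. Its local coordinate satisfies

$$(2s-a_i-b_i)\,r_i(s)+(s-a_i)(s-b_i)\,r_i'(s)=0,$$

so $s=\frac12(a_i+b_i)+O(\eta)$. The added point thus corresponds to the midpoint of $C_i$, and its error exceeds those of the endpoints by $O(\eta)$ at most. This completes the induction.

**Step 4: the gap and the size.** By Step 3, each of these iterates has

$$\Phi(p)=a_1b_1-\tfrac13(a_1+b_1)+O(\gamma^2).$$

The cell $C_1$ is successively $[0,1]$, $[0,\frac12]$ and $[\frac14,\frac12]$. The corresponding values are $-\frac13$, $-\frac16$ and $-\frac18$, up to $O(\gamma^2)$. The last of these iterates has value at most $\Phi^*$. Hence, until the second bisection in well 1, the gap is at least $\frac1{24}-O(\gamma^2)\ge\frac1{25}$. By Step 1, this covers all $k\le(L-2)^{d-1}$.

Finally, $\gamma^{-1}$, $\omega_d^{-1}$ and all the $A_i^{-1}$ are at most $2^{O(d^2L)}$. This bounds the coefficients of $\Phi$ in the monomial basis. Conversely, $A_i\le1$ and $A_i/\delta_i\le1$, and the Hermite basis polynomials at the nodes $z_i$ have coefficients at most $(d+1)^{O(d)}$. So $|\alpha|\le(d+1)^{O(d)}|(h,c,u)|$. Together with Step 2, this bounds the Hessian from below, and the size is $O(d^2L)$. ∎

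### Proof of Theorem 6

**Item 1.** Let $\bar\alpha$ solve (3) for $\mathcal U_m$, put $G=G_{\bar\alpha}\ge0$, and fix a depth $l<m$. Add to $G$ a constant so small that, at this depth, negative coefficients stay negative and all the others become positive.

On a bad box, the coefficient of index $(0,\dots,0)$ is positive and that of some index $(j_1,\dots,j_V)$ is negative. So for some $v$, the sign changes between the indices $(j_1,\dots,j_{v-1},0,\dots,0)$ and $(j_1,\dots,j_v,0,\dots,0)$.

Fix $v$, the indices $j_1,\dots,j_{v-1}$, and the sides of the box in the directions other than $v$. Applying the corresponding coefficient functionals in those directions gives one element of $U_v$. By Lemma 2, its coefficients change sign on at most $J_v$ cells of depth $l$. The number of bad boxes of depth $l$ is therefore at most

$$2^{l(V-1)}\sum_{v=1}^VJ_v\prod_{u<v}(J_u+1)=J\,2^{l(V-1)}.$$

Sum over $l<m$ and apply Lemma 1.

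**Item 2.** Take $\alpha_\theta$ as in the proof of Theorem 3, with $\theta\le1/2$ a small multiple of $\varepsilon$. Then $\Phi(\alpha_\theta)\le\Phi^*+\varepsilon$ and $G_{\alpha_\theta}\ge\theta\sigma$. Moreover $\rho_2(G_{\alpha_\theta})$ is bounded independently of $\theta$. By Lemma 3, $\alpha_\theta$ is feasible for $\mathcal U_m$ with $2^m=O(\varepsilon^{-1/2})$. Item 1 gives the first bound.

Under the growth condition, $G_{\alpha_\theta}\ge\frac c2\,\mathrm{dist}(\cdot,Z)^2$. By Lemma 3, a bad cube of depth $l$ then lies within $O(2^{-l})$ of $Z$. There are $O(1)$ such cubes at each of the $O(\log(1/\varepsilon))$ depths below $m$. Apply Lemma 1.

**Item 3.** Take $\Phi(\alpha)=\alpha$ and $G_\alpha=(x_1-\frac13)^2+\alpha$, with $J_1=2$. Then $\Phi^*=0$.

A dyadic cube of depth $l$ that meets the hyperplane $x_1=\frac13$ has a coefficient equal to $\alpha-\frac29\,4^{-l}$. In a partition of cost at most $\varepsilon$, all such cubes have side at most $(9\varepsilon/2)^{1/2}$. Covering the hyperplane takes at least $(9\varepsilon/2)^{-(V-1)/2}$ of them, and each cut creates only $2^V$ cubes. ∎
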